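\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Fault-Tolerant Control of Stable Linear Quantum Stochastic Systems at Vanishing Nominal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fault-tolerant controller should leave a healthy plant alone. This note determines when that is compatible with compensating additive classical faults of unknown onset, for stable linear quantum plants with vacuum inputs and arbitrary measurement-based controllers. A rank condition decides whether a causal filter can extract from the output a field that is exactly vacuum when there is no fault. Counting its photons is optimal among all measurements as the false-alarm probability tends to zero. For constant faults of bounded amplitude and duration $\ell$, whose static effect is nonzero and can be cancelled by the actuator, we obtain a dichotomy in the limit of vanishing nominal cost. If this field reveals every harmful constant fault in steady state, the optimal worst-case cost per fault has order $\log\ell$. Otherwise it has order $\ell$. In the same limit, no controller based on Gaussian measurements improves on doing nothing. An explicit controller with zero nominal cost attains the logarithmic order.
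\end{abstract}

\textbf{Index Terms---} Linear quantum stochastic system, fault-tolerant control, residual generation, photon counting.

\section{Introduction}\label{sec:intro}
Stray fields and drifting sources act on quantum optical devices as unknown classical signals. Fault-tolerant filtering \cite{GDP16} and fault-tolerant coherent control \cite{Liu22} have been studied for several fault models. For additive faults in linear quantum systems, Wang and Dong \cite{WD17} proposed to measure the output by homodyne detection, estimate the fault and feed the estimate back. They gave sufficient matrix inequalities for a bounded error. Such a loop also feeds shot noise into the plant while nothing is wrong. If faults are rare, this nominal cost dominates. We therefore ask how well faults can be compensated by a controller whose nominal cost is negligible, when any quantum measurement is allowed.

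Classical fault diagnosis avoids false alarms by forming a residual that is decoupled from the noise \cite{MVW89}, \cite{FN01}. No nonzero real linear residual of a quantum output is free of noise. However, the It\^o matrix of the vacuum has only half of full rank. A \emph{complex} residual can thus annihilate the fault-free state, and a photon counter placed on it stays silent until a fault occurs. For stable plants with vacuum inputs, this observation leads to the following results.
\begin{enumerate}
\item We find the exact probability with which a fault can be detected by a given time as the false-alarm probability tends to zero (Theorem \ref{th:detect}). The plant may have gain, loss and unmonitored outputs.
\item For constant faults of duration $\ell$ whose nonzero static effect can be cancelled, the optimal cost per fault at vanishing nominal cost has order $\log\ell$ or $\ell$, and a kernel inclusion decides which. With Gaussian measurements it always equals the cost of applying no control (Theorem \ref{th:main}).
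\item Any heterodyne estimator of the residual can be switched on, switched off and restarted by a photon counter. For every fault waveform, the price is a factor arbitrarily close to one and a constant per switch, however long the plant was healthy before (Theorem \ref{th:track}).
\end{enumerate}

The closest work on the first point is that of Tsang and Nair \cite{TN12}. They bounded the error probabilities of waveform detection. They also showed that Kennedy's nulling receiver \cite{Ken73} is optimal at zero false alarms when the output can be brought to a coherent state. Coherent absorbers \cite{SRZ12}, \cite{YHP23} return an output to vacuum when all output channels are accessible. Here the accessible output is in general mixed, and we identify its largest causal vacuum component. Quickest change detection for independent copies of known quantum states is treated in \cite{FHC23}, \cite{JGB25}, where the criterion is delay. We consider instead the closed-loop cost of a fault whose size, onset and end are unknown. Our controller combines adaptive nulling, as in \cite{NGT14}, with the weight sharing of \cite{HW98}, \cite{HS09}. Its new feature is that weight is shared only when a photon is counted.

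Section \ref{sec:pre} collects background, and Section \ref{sec:model} formulates the problem. The fundamental limits are derived in Section \ref{sec:main}. Section \ref{sec:design} constructs the controller and treats an example, in which the optimal constant is also found. Conclusions are drawn in Section \ref{sec:end}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
A star denotes the conjugate transpose or the adjoint, and $|\cdot|$ is the Euclidean norm. For signals, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$ and $\|\cdot\|_T$ that of $L^2(0,T)$. A rational matrix is \emph{stable} if it is proper and its poles have negative real parts. Its coefficients may be complex, and its rank is taken over $\mathbb C(s)$. We identify a stable matrix with its causal convolution operator, whose norm is $\|\cdot\|_\infty$. The adjoint operator preserves support in $(-\infty,T]$. We write $X^+$ for the pseudoinverse of a constant matrix, and $\asymp$ for equality up to positive constant factors as $\ell\to\infty$.

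\subsection{Linear quantum stochastic systems and physical realizability}
A linear quantum stochastic system \cite{JNP08} has the form
\begin{equation}\label{eq:sys}
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
\end{equation}
with real matrices. The $n_w$ input quadratures are in vacuum, so that $dw\,dw^T=(I+i\Theta_w)dt$, and there are $n_y$ monitored output quadratures. The commutation matrices $\Theta$, $\Theta_w$, $\Theta_y$ of $x$, $w$, $y$ are block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Physical realizability means that (i) $A\Theta+\Theta A^T+B\Theta_wB^T=0$, (ii) $B\Theta_wD^T=-\Theta C^T$ and (iii) $D\Theta_wD^T=\Theta_y$.

Let $A$ be Hurwitz and put $G_w=C(sI-A)^{-1}B+D$. By (i), $B\Theta_wB^T=(i\omega I-A)\Theta+\Theta(i\omega I-A)^*$. Together with (ii) and (iii), this gives
\begin{equation}\label{eq:symp}
G_w\Theta_wG_w^*=\Theta_y
\end{equation}
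on the imaginary axis and at infinity. Hence $G_w$ has full row rank there, and the operator $G_w^*$ is bounded below.

We use the standard Fock representation. The space $L^2(\mathbb R;\mathbb R^{n_w})$ is the one-photon space, and its complex subspaces are those invariant under $\Theta_w$. Let $\Omega$ be the vacuum and $W(h)=\exp(i\int h^Tdw)$. The operators $W(h)$ and $W(h')$ commute if $\langle h,\Theta_wh'\rangle=0$. Let $\Omega_\varphi$ be the coherent vector in which $dw$ has mean $\varphi\,dt$. Then
\begin{equation}\label{eq:overlap}
|\langle\Omega_\varphi,\Omega_{\varphi'}\rangle|^2=e^{-\|\varphi-\varphi'\|^2/4}.
\end{equation}
In the state $\Omega_\varphi$, a closed complex subspace $\mathcal D$ contains no photon with probability $e^{-\|\varphi_{\mathcal D}\|^2/4}$, where $\varphi_{\mathcal D}$ is the projection of $\varphi$ onto $\mathcal D$.

\section{Model Description and Problem Formulation}\label{sec:model}
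The plant is that of \cite{WD17}, with a performance variable $z$:
\begin{align}
dx&=Ax\,dt+B\,dw+B_uu\,dt+B_ff\,dt,\nonumber\\
dy&=Cx\,dt+D\,dw,\label{eq:plant}\\
z&=C_zx+D_uu+D_ff.\nonumber
\end{align}
The fault $f$ is real, deterministic, unknown and locally square integrable. The control $u$ is classical. The vector $w$ includes loss channels and the noise of the control field. Thermal or squeezed white inputs can be modelled by writing them as linear combinations of vacuum fields.

\begin{assumption}\label{as:plant}
Conditions (i)--(iii) hold and $A$ is Hurwitz. For $t<0$ we have $u=0$ and $f=0$, and the plant and any linear filter attached to it are in steady state.
\end{assumption}

This assumption holds throughout. Let $G_f=C(sI-A)^{-1}B_f$, and let $T_f$ and $T_u$ be the transfer matrices from $f$ and $u$ to $z$. The variable $z$ differs from its fault-free, uncontrolled value by the classical process
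\begin{equation}\label{eq:d}
d=T_ff+T_uu,
\end{equation}
which we want to keep small. Fault estimation is the special case $B_u=0$, $z=f-u$.

The control adds to $y$ a classical signal that the controller knows and can remove by a displacement. From now on $y$ denotes the output after this removal. Define the closed real subspace
\[
\mathcal H_T=\{G_w^*k:\ k\in L^2((-\infty,T];\mathbb R^{n_y})\}.
\]
The observables of the output up to time $T$ form the von Neumann algebra $\mathcal Y_T$ generated by $W(h)$, $h\in\mathcal H_T$. For $f\in L^2$ put
\begin{equation}\label{eq:phi}
\varphi_f=\Theta_wG_w^*\Theta_y^{-1}G_ff,
\end{equation}
and fix $\gamma>0$ such that $\|\varphi_f\|\le\gamma\|f\|$ for all $f$. By \eqref{eq:symp}, $G_w\varphi_f=G_ff$. The output under the fault $f$ is therefore described by the state
\[
\rho_f(P)=\langle\Omega_{\varphi_f},P\,\Omega_{\varphi_f}\rangle,\qquad P\in\mathcal Y_T.
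\]
This state depends only on the restriction of $f$ to $[0,T]$, so we may always truncate $f$ at $T$.

\begin{definition}\label{def:ctrl}
A \emph{controller} produces a measurable classical process $u$ with locally square integrable paths. For each $T$, the law of $(u(t))_{t\le T}$ is obtained by applying $\rho_f$ to a positive operator-valued measure in $\mathcal Y_T$ that does not depend on $f$.

The controller is \emph{Gaussian} if, for every $f$, this law can also be generated by one fixed randomized causal function of the classical process obtained from $y$ by replacing $w$ with a standard Wiener process.
\end{definition}

General controllers may use quantum memory, ancillas, and adaptive or collective measurements. They act on the plant only through $u$. Gaussian controllers include homodyne detection followed by any classical algorithm, and hence the controllers of \cite{WD17}. By Wigner function simulation \cite{ME12}, they also include linear quantum filters with squeezed ancillas and adaptive homodyne detection.

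The \emph{nominal cost} of a controller is
\[
\nu=\limsup_{T\to\infty}\frac1T\,\E_0\int_0^T|d|^2dt,
\]
where $\E_f$ denotes expectation under $f$. Its cost over a window of length $L$, for a waveform $f$ with unknown onset $\theta$, is
\[
J_L(f)=\sup_{\theta\ge0}\ \E_{f(\cdot-\theta)}\int_\theta^{\theta+L}|d|^2dt .
\]

\textbf{Problem 1}: Fix an amplitude bound $\alpha>0$. Determine the growth in $\ell$ of
\begin{equation}\label{eq:V}
V(\ell)=\lim_{\epsilon\downarrow0}\ \inf_{\nu\le\epsilon}\ \sup_{|c|\le\alpha}J_\ell\big(c\,1_{[0,\ell)}\big),
\end{equation}
where the infimum is over all controllers with nominal cost at most $\epsilon$. Do the same for $V_G(\ell)$, in which only Gaussian controllers are allowed.

\section{Main results}\label{sec:main}
The part of $y$ that is driven by creation operators is described by the complex transfer matrix
\begin{equation}\label{eq:N}
N=G_w(I-i\Theta_w).
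\end{equation}
Put $p=n_y-\rank N$.

\begin{lemma}\label{lem:R}
If $p>0$, there is a stable $p\times n_y$ matrix $R$ with a stable right inverse such that
\begin{equation}\label{eq:R}
RN=0,\qquad 2RG_wG_w^*R^*=I\ \text{ on }i\mathbb R.
\end{equation}
The filtered output $b=Ry$ consists of $p$ canonical annihilation fields. Under the fault $f$ they are in the coherent state with amplitude
\begin{equation}\label{eq:g}
g=RG_ff .
\end{equation}
\end{lemma}
\begin{IEEEproof}
As in classical residual generation \cite{FN01}, take a minimal polynomial basis of the left kernel of $N$. It has full row rank at every $s\in\mathbb C$, and so does its matrix of leading row coefficients \cite{For75}. Divide each row by $s+1$ raised to the degree of that row. The resulting stable matrix $R_1$ has full row rank in the closed right half-plane and at infinity. It therefore has a stable right inverse.

By \eqref{eq:symp}, $2R_1G_wG_w^*R_1^*$ is positive definite on the imaginary axis and at infinity. Spectral factorization \cite{You61} writes it as $\Phi\Phi^*$ with $\Phi$ and $\Phi^{-1}$ stable. Then $R=\Phi^{-1}R_1$ satisfies \eqref{eq:R}.

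Let $v=E_ww$ be the vector of input annihilation fields, where $E_w$ is block diagonal with blocks $\frac12[1\ \ i]$. The rows of $E_w$ span the left kernel of $I-i\Theta_w$, and $E_wE_w^*=I/2$. Thus \eqref{eq:R} gives $RG_w=UE_w$ with $UU^*=I$. So $b=Uv$ is canonical. In the state $\Omega_{\varphi_f}$ it is coherent with amplitude $RG_w\varphi_f=g$.
\end{IEEEproof}

We call $b$ the \emph{vacuum residual}. Identifying $\mathbb C^p$ with $\mathbb R^{2p}$, we write $H$ for the real stable transfer matrix from $f$ to $g$. If $p=0$, we set $g=0$ and $H=0$.

\begin{remark}
Since $\rank N\le n_w/2$, a plant with $m$ monitored and $k$ unmonitored output fields has $p\ge m-k$. For a passive plant, whatever its losses, $b$ is the monitored field itself and no filter is needed.

In general the filter from $y$ to the quadratures of $b$ satisfies the analogue of \eqref{eq:symp}, because $b$ is canonical. Take a minimal realization and define its matrix $\Theta$ by (i). Separating the constant, stable and antistable parts of \eqref{eq:symp} gives (ii) and (iii). The filter is thus physically realizable, with a possibly singular $\Theta$ as allowed in \cite{JNP08}.
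\end{remark}

The first theorem shows that the rest of the output is of no use for raising an alarm when false alarms are to be avoided.

\begin{theorem}\label{th:detect}
For every fault $f$ and every $T>0$,
\begin{equation}\label{eq:detect}
\lim_{\epsilon\downarrow0}\ \sup_{\substack{P\in\mathcal Y_T,\ 0\le P\le I\\ \rho_0(P)\le\epsilon}}\rho_f(P)=1-e^{-\|g\|_T^2}.
\end{equation}
Counting photons in $b$ during $[0,T]$ attains this value with no false alarms, for all $f$ simultaneously.
\end{theorem}
\begin{IEEEproof}
As $R$ is causal, the photon count belongs to $\mathcal Y_T$. By Lemma \ref{lem:R} it is Poisson with mean $\|g\|_T^2$, which proves attainability.

For the converse, consider the closed complex subspace $\mathcal D=\mathcal H_T\cap\Theta_w\mathcal H_T$. We first bound the projection of $\varphi_f$ onto it. Let $h\in\mathcal D$. Then $h=G_w^*k_1$ and $\Theta_wh=G_w^*k_2$ with real $k_1,k_2$ supported in $(-\infty,T]$. For $k=k_1+ik_2$ we have $G_w^*k=(I+i\Theta_w)h$, and so
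\[
N^*k=(I-i\Theta_w)(I+i\Theta_w)h=0.
\]
If $p=0$, this forces $h=0$. Otherwise the rows of $R(i\omega)$ span the left kernel of $N(i\omega)$ for almost every $\omega$. Hence $k=R^*\xi$ with $\xi=S^*k$, where $S$ is a stable right inverse of $R$. In particular, $\xi$ is supported in $(-\infty,T]$. From $(I+i\Theta_w)h=(RG_w)^*\xi$ and \eqref{eq:R} we obtain $\|\xi\|=2\|h\|$, and
\[
\langle h,\varphi_f\rangle=\re\langle\xi,RG_w\varphi_f\rangle=\re\langle\xi,g\rangle\le2\|h\|\,\|g\|_T .
\]
In both cases the projection has norm at most $2\|g\|_T$. Let $\Pi$ project onto the states with no photon in $\mathcal D$. Then
\begin{equation}\label{eq:Pi}
\|(I-\Pi)\Omega_{\varphi_f}\|^2\le1-e^{-\|g\|_T^2}.
\end{equation}

We now use an argument from the theory of free Bose fields \cite{Ara63}. Let $\mathcal H'=(\Theta_w\mathcal H_T)^\perp$. Each $W(h')$ with $h'\in\mathcal H'$ commutes with $\mathcal Y_T$. Since $\mathcal H_T$ is closed, $(\mathcal H'+\Theta_w\mathcal H')^\perp=\mathcal D$, so the complex span of $\mathcal H'$ is dense in $\mathcal D^\perp$. Differentiating $e^{t^2\|h'\|^2/2}W(th')\Omega$ at $t=0$ yields all tensor powers of $h'$. Polarization then yields all symmetric products of vectors in $\mathcal H'$. The vectors $W(h')\Omega$ therefore span a dense subspace of the range of $\Pi$.

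Given $\delta>0$, choose a finite sum $\sum_j\beta_jW(h_j')\Omega$ within distance $\delta$ of $\Pi\Omega_{\varphi_f}$. For every $P$ in \eqref{eq:detect}, commutation gives $\|P^{1/2}W(h_j')\Omega\|=\|P^{1/2}\Omega\|\le\sqrt\epsilon$. Hence
\[
\rho_f(P)^{1/2}\le\|(I-\Pi)\Omega_{\varphi_f}\|+\delta+\sqrt\epsilon\sum_j|\beta_j|.
\]
The sum was chosen independently of $P$ and $\epsilon$. Let $\epsilon\to0$, then $\delta\to0$, and apply \eqref{eq:Pi}.
\end{IEEEproof}

In particular, some fault can be detected with positive probability and no false alarms if and only if
\[
\rank[\,N\ \ G_f\,]>\rank N .
\]
This is the classical condition for a noise-decoupled residual, with the noise transfer matrix replaced by $N$. We next turn the detection limit into a limit on control.

\begin{theorem}\label{th:lower}
Fix a fault $f$ and $L>0$, and put $d_f=T_ff$.

(a) Along any sequence of controllers with $\nu\to0$,
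\[
\liminf J_L(f)\ge\int_0^L|d_f(t)|^2e^{-\|g\|_t^2}\,dt .
\]

(b) Every Gaussian controller with finite $\nu$ satisfies
\[
J_L(f)\ge\|d_f\|_L^2-2\|d_f\|_L\sqrt{\nu L}\;e^{\gamma^2\|f\|_L^2/2}.
\]
\end{theorem}
\begin{IEEEproof}
Write $\mu=T_uu$, which equals $d$ when there is no fault. Averaging over consecutive windows gives
\begin{equation}\label{eq:window}
\inf_{\theta\ge0}\ \E_0\int_0^L|\mu(\theta+t)|^2dt\le\nu L .
\end{equation}
If the fault starts at $\theta$, then $d(\theta+t)=d_f(t)+\mu(\theta+t)$.

(a) Pass to a subsequence that attains the lower limit. By \eqref{eq:window}, there are onsets $\theta_n$ such that, along a further subsequence, $\E_0|\mu_n(\theta_n+t)|^2\to0$ for almost every $t\in[0,L]$. Fix such a $t$ and $\delta>0$. The event $|\mu_n(\theta_n+t)|>\delta$ corresponds to an operator in $\mathcal Y_{\theta_n+t}$, and its fault-free probability tends to zero. The model is invariant under time shifts. By Theorem \ref{th:detect}, the upper limit of the probability of this event under $f(\cdot-\theta_n)$ is at most $1-e^{-\|g\|_t^2}$. Under that fault, therefore,
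\[
\liminf_n\E|d(\theta_n+t)|^2\ge(|d_f(t)|-\delta)_+^2\,e^{-\|g\|_t^2}.
\]
Let $\delta\to0$ and apply Fatou's lemma.

(b) Truncate $f$ at $L$. In the classical model of Definition \ref{def:ctrl}, the fault has the same effect on $y$ as a drift of the Wiener process equal to a translate of $\varphi_f$. By the Cameron--Martin formula, the likelihood ratio has second moment $e^{\|\varphi_f\|^2}$. The Cauchy--Schwarz inequality gives
\[
\E_{f(\cdot-\theta)}\|\mu(\theta+\cdot)\|_L\le\big(\E_0\|\mu(\theta+\cdot)\|_L^2\big)^{1/2}e^{\gamma^2\|f\|_L^2/2}.
\]
Combine this with \eqref{eq:window} and
\[
\|d(\theta+\cdot)\|_L^2\ge\|d_f\|_L^2-2\|d_f\|_L\|\mu(\theta+\cdot)\|_L .
\]
\end{IEEEproof}

We can now solve Problem 1. Let
\[
V_0(\ell)=\sup_{|c|\le\alpha}\|T_f(c\,1_{[0,\ell)})\|_\ell^2=\big(\alpha^2\|T_f(0)\|^2+o(1)\big)\ell
\]
be the cost of $u=0$, where $\|T_f(0)\|$ is the spectral norm.

\begin{theorem}\label{th:main}
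Suppose that $T_f(0)\ne0$ and that the range of $T_f(0)$ lies in the range of $T_u(0)$.

(a) $V_G(\ell)=V_0(\ell)$ for every $\ell$.

(b) If $\ker H(0)\not\subseteq\ker T_f(0)$, then $V(\ell)\asymp\ell$. If $H=0$, then $V(\ell)=V_0(\ell)$ for every $\ell$.

(c) If $\ker H(0)\subseteq\ker T_f(0)$, then $V(\ell)\asymp\log\ell$. One controller, independent of $\alpha$ and $\ell$, attains this order and has $u\equiv0$ when there is no fault. The lower bound holds even for controllers that know the onset and have arbitrary nominal cost.
\end{theorem}
\begin{IEEEproof}
The choice $u=0$ shows that $V\le V_G\le V_0$. Part (a) now follows from Theorem \ref{th:lower}(b), and the case $H=0$ from Theorem \ref{th:lower}(a).

For the rest of (b), choose $c$ with $|c|=\alpha$, $H(0)c=0$ and $T_f(0)c\ne0$. The response $g$ to the step of height $c$ decays exponentially, so $\|g\|_t$ is bounded in $t$. Also $d_f(t)\to T_f(0)c$. Theorem \ref{th:lower}(a) then gives a lower bound of order $\ell$.

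The upper bound in (c) is Corollary \ref{cor:pulses} below. For the lower bound, take $\theta=0$ and a unit vector $c_0$ with $T_f(0)c_0\ne0$. Let $\psi$ be the response of $T_f$ to the step of height $c_0$, and write $\E_\beta$ for expectation under the step of height $\beta c_0$. Fix $t\ge(\alpha\gamma)^{-2}$ and put $\delta=1/(\gamma\sqrt t)\le\alpha$. By \eqref{eq:overlap}, the laws of $\mu(t)=(T_uu)(t)$ under $\beta$ and $\beta+\delta$ have total variation distance at most $(1-e^{-1/4})^{1/2}\le1/2$. Every vector $\mu$ satisfies
\[
|\mu+\beta\psi(t)|^2+|\mu+(\beta+\delta)\psi(t)|^2\ge\delta^2|\psi(t)|^2/2 .
\]
Hence $\E_\beta|d(t)|^2+\E_{\beta+\delta}|d(t)|^2\ge\delta^2|\psi(t)|^2/4$. Integration over $\beta\in[-\alpha,0]$ yields
\[
\frac1{2\alpha}\int_{-\alpha}^{\alpha}\E_\beta|d(t)|^2\,d\beta\ge\frac{|\psi(t)|^2}{16\gamma^2t}.
\]
As $\psi(t)\to T_f(0)c_0\ne0$, integration over $t\le\ell$ gives a lower bound of order $\log\ell$.
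\end{IEEEproof}

\section{Estimator-based fault-tolerant controller synthesis}\label{sec:design}
An alarm is not enough for control. The controller must also learn the fault, follow its changes and return to silence when it ends. We achieve this by counting the photons of the \emph{estimation error}.

\subsection{Procedure for controller design}
Let $p>0$ and fix $0<\eta\le1/4$. The controller maintains an estimate $\hat g$ of $g$, with error $e=g-\hat g$.

\emph{Step 1 (measurement).} A beam splitter sends the fraction $1-\eta$ of $b$ to heterodyne detectors. The remaining part is displaced by $-\sqrt\eta\,\hat g$ and sent to photon counters, whose total dark count rate is $\lambda\ge0$. Since $b$ is coherent, standard photodetection theory \cite{WM10} gives a rescaled record
\[
dY=g\,dt+\sigma\,dZ,\qquad\sigma^2=1/(1-\eta),
\]
and clicks with intensity $\eta|e|^2+\lambda$. Here $Z$ is a circular complex Wiener process in the joint filtration, with $dZ\,dZ^*=I\,dt$.

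\emph{Step 2 (candidates).} Choose any classical estimator that can be started at an arbitrary time $s$. Its output $\hat g^s(t)$, $t\ge s$, is a measurable function of $s$, $t$ and the increments of $Y$ on $[s,t]$, with continuous paths. A linear estimator of the kind used in \cite{WD17} is one choice. The candidates $\hat g_j$ are the zero estimate and one copy of this estimator started at each click.

\emph{Step 3 (weights).} Put $\hat g=\sum_j\pi_j\hat g_j$. Initially the zero estimate has weight one. Between clicks, the weights are multiplied by the likelihood factors
\begin{equation}\label{eq:lik}
\exp\Big(\sigma^{-2}\int\big(2\re(\hat g_j^*\,dY)-|\hat g_j|^2dt\big)\Big)
\end{equation}
and normalized to sum to one. At a click all weights are halved. The zero estimate and the new copy then receive $1/4$ each.

\emph{Step 4 (compensation).} Apply $u=Q\hat g$, where $Q$ is a real stable matrix acting on $\mathbb C^p\cong\mathbb R^{2p}$.

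For an interval $\mathcal I=[t_0,t_1]$, define the benchmark
\[
\Lambda(\mathcal I)=\min\Big\{\int_{\mathcal I}|g|^2dt,\ \sup_{s\in\mathcal I}\E\int_s^{t_1}|g-\hat g^s|^2dt\Big\}.
\]
It is the smaller of the error of the zero estimate and the error of the chosen estimator after the least favourable restart within $\mathcal I$.

\begin{theorem}\label{th:track}
For every fault waveform, the clicks do not accumulate in finite time. For every $T>0$ and every bounded interval $\mathcal I\subset[0,\infty)$,
\begin{align}
\E\|e\|_T^2&\le\frac{\|g\|_T^2+\lambda T}{1-\eta},\label{eq:track0}\\
\E\int_{\mathcal I}|e|^2dt&\le\frac{\Lambda(\mathcal I)+\lambda|\mathcal I|}{1-\eta}+\frac2\eta .\label{eq:track}
\end{align}
\end{theorem}
\begin{IEEEproof}
Put $e_j=g-\hat g_j$. By It\^o's formula, the factor \eqref{eq:lik} has relative increment $2\sigma^{-2}\re(\hat g_j^*dY)$. The normalizing sum therefore has relative increment $2\sigma^{-2}\re(\hat g^*dY)$. Taking logarithms and subtracting, we find that between clicks
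\begin{align}
\sigma^2\,d\log\pi_j={}&(|e|^2-|e_j|^2)\,dt\nonumber\\
&+2\sigma\re\big((e-e_j)^*dZ\big).\label{eq:logpi}
\end{align}
A click lowers $\log\pi_j$ by at most $\log2$. Also $\sigma^2\log2\le1$, because $\eta\le1/4$.

Let $\tau\le\tau'$ be bounded stopping times such that candidate $j$ is present at $\tau$. Suppose that the number $n$ of clicks in $(\tau,\tau']$ and the integral of $|e|^2+|e_j|^2$ over this interval are bounded. The stochastic integral in \eqref{eq:logpi} then has mean zero. Since $\log\pi_j(\tau')\le0$,
\[
\E\int_\tau^{\tau'}(|e|^2-|e_j|^2)\,dt\le\E n-\sigma^2\E\log\pi_j(\tau).
\]
Moreover $\E n=\E\int_\tau^{\tau'}(\eta|e|^2+\lambda)dt$. The cost of sharing weight can thus be absorbed into the left side:
\begin{align}
(1-\eta)\,\E\int_\tau^{\tau'}|e|^2dt\le{}&\E\int_\tau^{\tau'}(|e_j|^2+\lambda)\,dt\nonumber\\
&-\sigma^2\E\log\pi_j(\tau).\label{eq:key}
\end{align}

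First take $\tau=0$ and let $j$ be the zero estimate, so that $\pi_j(0)=1$ and $e_j=g$. Let $\tau'$ be the earlier of $T$ and the $k$th click. Up to this time there are finitely many continuous candidates, so the bound on the integral is removed by localization and monotone convergence. Then \eqref{eq:key} bounds $\E n$ independently of $k$, and the probability of $k$ clicks before $T$ is $O(1/k)$. Hence the clicks do not accumulate. Letting $k\to\infty$ gives \eqref{eq:track0}.

Next let $\tau$ be the earlier of $t_1$ and the first click after $t_0$. There is at most one click in $(t_0,\tau]$, so
\[
\eta\,\E\int_{t_0}^{\tau}|e|^2dt\le1 .
\]
On the event $\tau<t_1$, let $j$ be the zero estimate or the copy started at $\tau$, according to which term attains the minimum in $\Lambda(\mathcal I)$. In both cases $\pi_j(\tau)\ge1/4$. The increments of $Z$ after $\tau$ are independent of the past, so $\E\int_\tau^{t_1}|e_j|^2dt\le\Lambda(\mathcal I)$. Apply \eqref{eq:key} on this event and let $\tau'$ increase to $t_1$. We obtain
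\[
(1-\eta)\,\E\int_\tau^{t_1}|e|^2dt\le\Lambda(\mathcal I)+\lambda|\mathcal I|+2 .
\]
Since $1/\eta+2/(1-\eta)\le2/\eta$, this proves \eqref{eq:track}.
\end{IEEEproof}

The controller does not know $\mathcal I$. We may therefore sum \eqref{eq:track} over the partition of time that best suits the fault. In closed loop, $d=(T_f+T_uQH)f-T_uQe$, and so
\begin{align}
\big(\E\|d\|_T^2\big)^{1/2}\le{}&\|(T_f+T_uQH)f\|_T\nonumber\\
&+\|T_uQ\|_\infty\big(\E\|e\|_T^2\big)^{1/2}.\label{eq:loop}
\end{align}
The first term is the error of a classical design that measures $g$ without noise, and it is convex in $Q$. Theorem \ref{th:track} bounds the second term. If $\lambda=0$ and $f=0$, no click occurs and $u\equiv0$.

\begin{corollary}\label{cor:pulses}
Under the hypotheses of Theorem \ref{th:main}(c), take $\lambda=0$ and
\[
Q=-T_u(0)^+T_f(0)H(0)^+,\qquad\hat g^s(t)=\frac{Y(t)-Y(s)}{1+t-s}.
\]
Let $f$ equal $c_j$ on finitely many disjoint intervals of lengths $\ell_j\ge1$, and let it vanish elsewhere. Then
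\begin{equation}\label{eq:pulses}
\E\int_0^\infty|d|^2dt\le K\sum_j\big(1+|c_j|^2+\log\ell_j\big),
\end{equation}
where $K$ depends only on the plant and on $\eta$.
\end{corollary}
\begin{IEEEproof}
Below, $K$ denotes various constants of this kind. If $X$ is stable and $X(0)=0$, its step response decays exponentially. The starting times of the faults are at least one unit apart, and so are their ending times. Within each of these two families, the responses to the $j$th and $k$th jumps have inner product at most $K|c_j||c_k|e^{-|j-k|/K}$ in modulus. Summing gives
\begin{equation}\label{eq:X}
\|Xf\|^2\le K\sum_j|c_j|^2 .
\end{equation}
The range and kernel conditions give $T_f(0)+T_u(0)QH(0)=0$. So \eqref{eq:X} bounds the first term of \eqref{eq:loop}. It also applies to $r=(H-H(0))f$.

Write $r_{\mathcal I}$ for the $L^2$ norm of $r$ on $\mathcal I$. On a fault-free interval $g=r$, and hence $\Lambda(\mathcal I)\le r_{\mathcal I}^2$. On the $j$th fault interval,
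\begin{align*}
g(t)-\hat g^s(t)={}&r(t)+\frac{H(0)c_j-\int_s^tr}{1+t-s}\\
&-\sigma\,\frac{Z(t)-Z(s)}{1+t-s}.
\end{align*}
By Hardy's inequality, the running average of $r$ has $L^2$ norm at most $2r_{\mathcal I}$. Hence
\[
\Lambda(\mathcal I)\le\big(|H(0)c_j|+3r_{\mathcal I}\big)^2+p\sigma^2\log(1+\ell_j).
\]
Sum \eqref{eq:track} over the fault intervals and the fault-free intervals, treating the last one by monotone convergence. This gives
\begin{equation}\label{eq:etotal}
\E\|e\|^2\le\sum_j\Big(\frac{p\log(1+\ell_j)}{(1-\eta)^2}+K(1+|c_j|^2)\Big),
\end{equation}
and \eqref{eq:pulses} follows from \eqref{eq:loop}.
\end{IEEEproof}

This completes the proof of Theorem \ref{th:main}. Note that \eqref{eq:pulses} includes the cost of returning to silence and does not depend on the gaps between faults.

\begin{remark}
The order of limits in \eqref{eq:V} matters. At a fixed small $\nu$, Theorem \ref{th:lower}(b) forces on Gaussian controllers only a cost per fault of order $\min\{\ell,\log(1/\nu)\}$. With dark counts, our controller has $\nu=O(\lambda)$ by \eqref{eq:track0} and \eqref{eq:loop}. Its bounds increase by $O(\lambda)$ per unit time and contain no term in $\log(1/\lambda)$.
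\end{remark}

\subsection{An illustrative example}
Consider a cavity mode $a$ with an output mirror, internal loss and phase-insensitive gain, at rates $\kappa_1>0$, $\kappa_2>0$ and $\kappa_3\ge0$. Assume $\kappa=\kappa_1+\kappa_2-\kappa_3>0$. In complex notation,
\begin{align*}
da={}&\big(-\tfrac\kappa2a+u+f\big)dt-\sqrt{\kappa_1}\,dv_1\\
&-\sqrt{\kappa_2}\,dv_2+\sqrt{\kappa_3}\,dv_3^*,\\
dy_1={}&\sqrt{\kappa_1}\,a\,dt+dv_1,\qquad dy_3^*=\sqrt{\kappa_3}\,a\,dt+dv_3^* .
\end{align*}
The signals $u$ and $f$ take values in $\mathbb C\cong\mathbb R^2$, and $z=a$. Thus $T_f=T_u=1/(s+\kappa/2)$. The loss channel is never monitored. In each case below, $V_G(\ell)\sim4\alpha^2\ell/\kappa^2$.

\textbf{Case 1}: $\kappa_3=0$, and $y_1$ is monitored. Here $b=y_1$ and $H=\sqrt{\kappa_1}/(s+\kappa/2)$. We claim that
\begin{equation}\label{eq:sharp}
V(\ell)\sim\kappa_1^{-1}\log\ell .
\end{equation}
The gain of Corollary \ref{cor:pulses} is $Q=-\kappa/(2\sqrt{\kappa_1})$, so $\|T_uQ\|_\infty^2=1/\kappa_1$. The upper bound follows from \eqref{eq:loop}, \eqref{eq:X} and \eqref{eq:etotal} by letting $\ell\to\infty$ and then $\eta\to0$.

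For the lower bound we derive a Bayesian form of the Yuen--Lax bound \cite{YL73}. Under a step of height $c$ at time zero, the output up to time $t$ is equivalent to a single-mode coherent state $|\sqrt n\,c\rangle$, with $n\sim4\kappa_1t/\kappa^2$. Write $d(t)=\psi(t)(c-\hat c)$, where $\psi(t)\to2/\kappa$ is the step response of $T_f$ and $\hat c=-(T_uu)(t)/\psi(t)$. Projecting $\hat c$ onto the disc $|c|\le\alpha$ can only reduce its error. After this projection, Naimark's theorem represents $\hat c$ by a bounded normal operator.

Let $\chi$ be smooth, real and supported in the disc, with $\int\chi^2=1$. Define the vector-valued function $\Psi(c)=\chi(c)|\sqrt n\,c\rangle$ and the operator $M=\partial_{\bar c}-nc/2+n\hat c$. Direct computation gives $M^*M-MM^*=n$ and
\[
M\Psi=(\partial_{\bar c}\chi)\,|\sqrt n\,c\rangle-n(c-\hat c)\Psi .
\]
The first identity implies $\|M\Psi\|\ge\sqrt n$, and hence
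\[
\|(c-\hat c)\Psi\|\ge n^{-1/2}-n^{-1}\|\partial_{\bar c}\chi\| .
\]
The left side is the root mean square error under the prior $\chi^2$. The prior average of $\E|d(t)|^2$ is thus at least $(1-o(1))/(\kappa_1t)$, uniformly over controllers. Integration over $t$ proves \eqref{eq:sharp}. This lower bound allows a known onset and any nominal cost, so neither would improve the leading term.

\textbf{Case 2}: $\kappa_3>0$, and only $y_1$ is monitored. The creation part of $y_1$ is a nonzero multiple of $v_3^*$. That of $y_1^*$ is a nonzero combination of $v_1^*$ and $v_2^*$. Thus $\rank N=2$ and $p=0$. By Theorem \ref{th:main}(b), $V=V_0$, however small the gain is.

\textbf{Case 3}: $\kappa_3>0$, and both $y_1$ and $y_3$ are monitored. The output is mixed because of the loss. The creation parts of $y_1$ and $y_3^*$ are proportional, while those of $y_1^*$ and $y_3$ are independent. So $\rank N=3$ and $p=1$. Put $\zeta=(\kappa_2+\kappa_3-\kappa_1)/2$ and $\varsigma=(\zeta^2+\kappa_1\kappa_2)^{1/2}$. In transfer function notation, the vacuum residual is
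\begin{align*}
b&=\frac{(s+\kappa/2+\kappa_3)\,y_1-\sqrt{\kappa_1\kappa_3}\,y_3^*}{s+\varsigma}\\
&=\frac{(s+\zeta)\,v_1-\sqrt{\kappa_1\kappa_2}\,v_2+\sqrt{\kappa_1}\,f}{s+\varsigma}.
\end{align*}
Hence $H(0)=\sqrt{\kappa_1}/\varsigma\ne0$, and $V(\ell)\asymp\log\ell$. Access to the idler field $y_3$ restores the logarithmic cost although the loss remains unobserved.

\section{Conclusion}\label{sec:end}
For stable linear quantum plants with vacuum inputs and additive faults, the left kernel of $G_w(I-i\Theta_w)$ determines exactly what can be detected without false alarms. For constant faults that the actuator can cancel, it also decides whether the cost per fault at vanishing nominal cost is logarithmic or linear in the duration. Gaussian measurements never reach the logarithmic regime in this limit. A linear filter, heterodyne detection and photon counting reach it whenever any measurement does. We have obtained the optimal coefficient of the logarithm only for the passive cavity. Unstable plants, multiplicative faults and coherent feedback are not covered by these results.

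\end{document}
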